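\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\biboptions{authoryear}
\newtheorem{Def}{Definition}
\newtheorem{Remark}[Def]{Remark}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Proposition}[Def]{Proposition}
\newcommand{\proof}{\noindent\textbf{Proof:} \ }
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Confidence sets for dynamic poverty indexes with heterogeneous Markov households: the order of the forecast horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study dynamic poverty indexes when each household follows its own time-homogeneous Markov chain on a fixed number of observed income classes. The distribution of these chains in the population is unrestricted, and neither reversibility nor mixing is assumed. First, we prove that the law of the first $T$ transitions determines the joint law of the first $t>T$ transitions up to an error $Ce^{-cT^2/t}$ in total variation. Second, for $N$ independent households, we show that the optimal worst-case length of a confidence interval for the Headcount ratio or the Sen index at time $t$ lies between $ce^{-C\kappa}$ and $Ce^{-c\kappa}$, where $\kappa=T\min(T,\log N)/t$. The same holds for the income-gap ratio and the Gini index if the total income of the poor is bounded below. The upper bound also covers every bounded function of the class history. The constants depend on the number of classes, the confidence level and that income bound, but not on $N$, $T$ or $t$. Uniformly consistent forecasts of the four indexes therefore exist exactly when $t=o(T\min(T,\log N))$.
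\end{abstract}
\end{frontmatter}

\section{Introduction}

Since \citet{sen1976}, poverty has been summarised by indexes that combine the number of the poor, their shortfall and the inequality among them. Panel surveys added duration to this list, through the study of spells \citep{bane1986} and of chronic poverty \citep{foster2009}. However, panels are short compared with the periods over which poverty matters. A model is needed to pass from the observed waves to a longer horizon, and Markov chains are the traditional choice.

\citet{damico2018} built dynamic versions of the Headcount ratio, the income-gap ratio, the Gini index and the Sen index on such a model. \citet{damico2020} proposed confidence sets for them, and used three waves of an Italian panel to forecast five more. Both papers assume that all households share one generator. This assumption has long been questioned, because pooling mobile and immobile people distorts long-run predictions \citep{blumen1955,mccall1971}. We ask how far ahead a panel can see once it is removed.

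The closest results come from three directions. For heterogeneous Markov panels, \citet{kasahara2009} and \citet{browning2014} give conditions for the identification of finitely many types. With unrestricted heterogeneity, \citet{chernozhukov2013} and \citet{davezies2021} bound average effects by intervals that shrink exponentially with the length of the panel. The latter paper combines polynomial approximation with an allowance for bias, as we do.

For independent coin tosses with heterogeneous biases, \citet{tian2017} and \citet{vinayak2019} show that $T$ tosses of each of $N$ coins resolve the distribution of the biases at scale $\max\{1/T,1/\sqrt{T\log N}\}$, for $N$ large enough relative to $T$. A related logarithmic gain appears in the prediction of unseen species \citep{orlitsky2016}.

Finally, $z^t$ is close on $[-1,1]$ to a polynomial of degree of order $\sqrt t$ \citep{newman1976}. This transfers to the powers of a reversible transition matrix \citep{carne1985,apers2024}.

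These arguments do not cover a general Markov panel. Transition matrices can have complex eigenvalues, and chronic poverty is not an entry of a matrix power. Moreover, a household cannot be restarted from a class of our choice. Hence the polynomials in its transition probabilities that can be estimated without bias are only the combinations of probabilities of connected paths.

In this paper, we show that these combinations suffice. For a fixed number of observed classes, we first approximate the expectation of any bounded function of $t$ transitions by that of a function of $T$ transitions, uniformly over all time-homogeneous chains. We then deduce a stability inequality for mixtures of Markov chains, which are the processes studied by \citet{diaconis1980}. In particular, two mixtures that agree for $T$ steps remain close in total variation for $o(T^2)$ steps. Lastly, we construct confidence intervals with finite-sample coverage, and prove that $T\min(T,\log N)$ is the exact order of the horizon in the worst case. To our knowledge, these results are new. The constants in the exponents are not determined.

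Section 2 gives the model and the statements. Section 3 illustrates the problem on the design of the Italian panel, and Section 4 concludes. The Appendix contains the proofs.

\section{The stochastic model and confidence sets under heterogeneity}

Time is measured in survey waves. The half-line of incomes is divided into $d\ge3$ intervals, called classes. The first two are $[0,y_{ep}]$ and $(y_{ep},y_p]$, where $y_{ep}$ and $y_p$ are the extreme poverty line and the poverty line. Household $h$ has income $Y_h(s)$ and class $X_h(s)$ at wave $s$. We make three assumptions.

\medskip\noindent
$\mathbf{A1}$: each household has an unobserved type $(K_0,K_1,\dots,K_d)$, a list of probability distributions on $[0,\infty)$. Given the type, $Y_h(0)$ has law $K_0$, and the law of $Y_h(s+1)$ given the past incomes is $K_{X_h(s)}$;\\
$\mathbf{A2}$: households are independent, and their types have a common distribution, called the population, which is unrestricted;\\
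$\mathbf{A3}$: the incomes of $N\ge3$ households are observed at waves $0,1,\dots,T$, with $T\ge1$.
\medskip

Given its type, the class of a household is a time-homogeneous Markov chain. At the survey dates, the model of \citet{damico2020} corresponds to a single type with $K_i=\sum_j[\exp(\eta\mathbf\Lambda)]_{ij}F_j$. Here $\eta$ is the time between waves, $\mathbf\Lambda$ is the generator and $F_j$ is the income law in class $j$.

\begin{Def}
Let $F(y)=\mathbb P(Y_h(t)\le y)$ and $\langle f\rangle=y_p^{-1}\int_0^{y_p}f(y)\,dy$. With the convention $0/0=0$, the Headcount ratio, the income-gap ratio, the Gini index among the poor and the Sen index at wave $t$ are
\begin{equation}\label{indexes}
\mathbb H=F(y_p),\qquad
\mathbb I=\frac{\langle F\rangle}{\mathbb H},\qquad
\mathbb G=\frac{\langle F-F^2/\mathbb H\rangle}{\langle \mathbb H-F\rangle},\qquad
\mathbb S=\langle 2F-F^2/\mathbb H\rangle .
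\end{equation}
The history index associated with $g:\{1,\dots,d\}^{t+1}\to[0,1]$ is
\[
\mathbb J_g=\E\,g(X_h(0),\dots,X_h(t)).
\]
\end{Def}

The quantities in (\ref{indexes}) are the usual indexes of an infinite population, and $\mathbb S=\mathbb H[\mathbb I+(1-\mathbb I)\mathbb G]$. History indexes include the share of households that are poor in at least a given fraction of the waves, and the probability of any event concerning spells.

The main result rests on two lemmas. The first lowers the degree of a monomial on a set that need not be convex. We write $y^m=\prod_a y_a^{m_a}$. The letters $c$ and $C$ denote positive constants whose values may change.

\begin{Lemma}\label{monomial}
Fix positive integers $J,\ell,\beta$. Let $m_1\ge\dots\ge m_J\ge1$ be integers with sum $R$, and set
\[
\mathcal Y=\Big\{y\in[0,\infty)^J:\ \sum_a m_ay_a^{1/\ell}\le R\Big\},\qquad U(y)=-\log y^m .
\]
For every $\lambda\ge2$ there is a real polynomial $Q$ such that:
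\begin{enumerate}
\item[i)] its degree in $y_a$ is at most $C\sqrt{\lambda m_a}$;
\item[ii)] if $m_a<\lambda$, each of its monomials contains $y_a$ exactly to the power $m_a$;
\item[iii)] $|y^m-Q(y)|\le Ce^{-c\lambda}(1+U(y))^{-\beta}$ on $\mathcal Y$;
\item[iv)] the absolute values of its coefficients sum to at most $\exp(C\sqrt{\lambda R})$.
\end{enumerate}
The constants depend only on $J,\ell,\beta$.
\end{Lemma}
\proof See Appendix.

\medskip
The second lemma controls the sum of these errors over all paths. Add an absorbing state $0$ to $\{1,\dots,d\}$, and fix an initial state $i\ne0$. A \emph{flow} is the vector $n=(n_e)$ of transition counts of a path that starts at $i$ and stops on reaching $0$. Write $|n|=\sum_e n_e$ and $n_k=\sum_l n_{kl}$, and let $\sharp(n)$ be the number of paths with flow $n$. Under a transition matrix $P$, each of these paths has probability $P^n=\prod_eP_e^{n_e}$.

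Let $\hat P_n$ be the matrix with entries $n_{kl}/n_k$, where unvisited states are sent to $0$. Define
\[
\mathcal M(n)=\sharp(n)\,\hat P_n^{\,n},\qquad U_n(P)=\log\big(\hat P_n^{\,n}/P^n\big)\in[0,\infty].
\]

\begin{Lemma}\label{flows}
The following statements hold with constants depending only on $d$.
\begin{enumerate}
\item[i)] If two flows $n,n'$ have the same support, and $A^{-1}\le n'_e/n_e\le A$ on it, then $\mathcal M(n)\le CA^C\mathcal M(n')$.
\item[ii)] With $\beta=2d(d+1)+1$, every $P$ satisfies $\sum_n\mathcal M(n)(1+U_n(P))^{-\beta}\le C$.
\end{enumerate}
\end{Lemma}
\proof See Appendix.

\medskip
Part ii) is a localised form of the sum of maximised likelihoods of \citet{shtarkov1987}. It keeps powers of $t$ out of the next bound, which is our main result.

\begin{Proposition}\label{main}
For every $d$ there are constants $c,C$ with the following property. Let $1\le T\le t$ be integers, let $0<L\le T$, and let $g:\{1,\dots,d\}^{t+1}\to[-1,1]$. There is a function $\psi$ on $\{1,\dots,d\}^{T+1}$, with $|\psi|\le e^L$, such that
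\begin{equation}\label{mainbound}
\big|\E\,g(X(0),\dots,X(t))-\E\,\psi(X(0),\dots,X(T))\big|\le Ce^{-cLT/t}
\end{equation}
for every time-homogeneous Markov chain $X$ on $\{1,\dots,d\}$ and every initial distribution.
\end{Proposition}
\proof See Appendix.

\begin{Remark}
The function $\psi$ does not depend on the chain. Therefore (\ref{mainbound}) can be integrated over any population, including one in which the initial class is correlated with the transition matrix. Reducible, periodic and nonreversible chains are all allowed.
\end{Remark}

For two populations, let $\delta_s$ be the total variation distance between their laws of $(X_h(0),\dots,X_h(s))$.

\begin{Proposition}\label{stability}
Under $\mathbf{A1}$ and $\mathbf{A2}$, the following statements hold for all integers $t>T\ge1$, with constants depending only on $d$.
\begin{enumerate}
\item[i)] Any two populations satisfy $\delta_t\le C\max(\delta_T,e^{-T})^{cT/t}$.
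\item[ii)] For every integer $1\le D\le T$ there are two populations with $\delta_T\le2^{-D}$, and with $\delta_T=0$ if $D=T$, in which each of the four indexes at wave $t$ differs by at least $ce^{-CDT/t}$. In both, the income is the same function of the class, and $\mathbb H(1-\mathbb I)\ge1/3$.
\end{enumerate}
\end{Proposition}
\proof See Appendix.

\medskip
In particular, the supremum of $\delta_t$ over pairs with $\delta_T=0$ lies between $ce^{-CT^2/t}$ and $Ce^{-cT^2/t}$.

We now turn to confidence sets. Fix $\alpha\in(0,1/4]$ and $h_0\in(0,1/3]$. An interval computed from the panel is \emph{honest} for an index if it covers that index with probability at least $1-\alpha$ in every population. The \emph{optimal length} $\mathcal L$ is the infimum, over honest intervals, of the worst-case expected length. The indexes $\mathbb I$ and $\mathbb G$ are ratios, so for them we consider only populations with $\mathbb H(1-\mathbb I)\ge h_0$ at wave $t$. This is a lower bound on the total income of the poor.

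\begin{Proposition}\label{confidence}
Assume $\mathbf{A1}$--$\mathbf{A3}$, let $t>T$, and put $\kappa=T\min(T,\log N)/t$. For each of $\mathbb H,\mathbb I,\mathbb G,\mathbb S$ at wave $t$, with the above restriction for $\mathbb I$ and $\mathbb G$,
\[
ce^{-C\kappa}\le\mathcal L\le Ce^{-c\kappa}.
\]
The upper bound also holds for every history index. The constants depend only on $d,\alpha,h_0$. Consequently, along any sequence of triples $(N,T,t)$, the optimal length for each of the four indexes tends to zero if and only if $t=o(T\min(T,\log N))$.
\end{Proposition}
\proof See Appendix.

\medskip
The intervals in that proof use the constants of Proposition \ref{main}. The next construction does not, and it treats all horizons and all history indexes together.

Summarise each household by its initial class and its matrix of transition counts. Let $\hat\pi$ be the empirical law of this summary. Let $\mathcal A$ be the set of populations under which the law of the summary is within total variation distance
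\[
r=\frac12\sqrt{\frac{d(T+1)^{d^2}}{N}}+\sqrt{\frac{\log(1/\alpha)}{2N}}
\]
of $\hat\pi$. The end points of the interval $[\inf_{\mathcal A}\mathbb J_g,\ \sup_{\mathcal A}\mathbb J_g]$ are values of linear programmes in the population. The interval is empty if $\mathcal A$ is empty.

\begin{Proposition}\label{simultaneous}
Under $\mathbf{A1}$--$\mathbf{A3}$, with probability at least $1-\alpha$ these intervals cover $\mathbb J_g$ simultaneously for all $t$ and $g$. If $N\ge(T+1)^{2d^2}$, their lengths are at most $Ce^{-c\kappa}$ for all $t>T$, with constants depending only on $d$ and $\alpha$.
\end{Proposition}
\proof See Appendix.

\section{Illustrative application}

The forecasting exercise of \citet{damico2020} uses the waves of 1998, 2000 and 2002 to predict up to 2012. Thus $T=2$ and $t=7$. Their initial share of poor households is $0.118$. We use this design in a constructed example, which is not fitted to the Italian data.

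At each wave, a household keeps its income with probability $z$. Otherwise it draws a new income from a common distribution, to which we assign a poverty share of $0.06$. The persistence $z$ is independent of the initial income, so
\[
\mathbb H(t)=0.06+0.058\,\E z^t,\qquad
\mathbb P(\text{poor at waves }0,\dots,t)=0.118\,\E(0.06+0.94z)^t .
\]

In population A, $z$ equals $1$ or $1/4$, with probabilities $1/3$ and $2/3$. In population B, it equals $0$ or $3/4$, with the same probabilities. Both have $\E z=1/2$ and $\E z^2=3/8$. The law of three consecutive incomes is quadratic in $z$, so no three-wave sample can distinguish them.

\begin{table}[h]
\centering
\begin{tabular}{lrr}
\hline
 & \textbf{A} & \textbf{B}\\
\hline
Headcount ratio in 2002 & 8.2\% & 8.2\%\\
Headcount ratio in 2012 & 7.9\% & 6.5\%\\
Poor at every wave, 1998--2012 & 3.9\% & 1.2\%\\
\hline
\end{tabular}
\caption{Two populations with the same law over the first three waves.}
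\label{tab}
\end{table}

Table \ref{tab} shows that their rates of permanent poverty differ by a factor above three. Interviewing more households cannot remove this difference. Proposition \ref{confidence} describes the general trade-off: households extend the horizon in proportion to $\log N$, until $\log N$ is of order $T$. Beyond that point only further waves change its order, which is then $T^2$.

\section{Conclusion}

Poverty can be forecast well beyond the end of a long panel even when every household has its own Markov dynamics. With a fixed number of observed classes, the worst-case horizon has order $T\min(T,\log N)$. Every bounded measure based on the class history can be forecast as far as the Headcount ratio.

The results require that each household's dynamics stay constant over time and that classes be observed without error. Particular populations may permit much longer forecasts. The best constants in the exponents, and their dependence on the number of classes, remain open.

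\appendix
\section{Mathematical Proofs}

We use four standard facts. Here $\mathsf T_k$ is the Chebyshev polynomial of degree $k$.

\begin{enumerate}
\item[(F1)] By Bernstein's growth inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{k\sqrt{2\delta}}$ at complex points within distance $\delta$ of that interval.

\item[(F2)] For $q\ge1$ there is a polynomial $\Phi$ of degree at most $\sqrt q$ with $1/3\le(1+u)\Phi(u)\le1$ on $[0,q]$. Indeed, for $k=\lceil\sqrt q\,\rceil$ we have $\mathsf T_k(1+2/q)\ge3$, and we may take
\[
\Phi(u)=\frac{2}{3(1+u)}\left(1-\frac{\mathsf T_k(1-2u/q)}{\mathsf T_k(1+2/q)}\right).
\]

\item[(F3)] For positive integers $k,R$ there is a polynomial $p$ of degree at most $k$ with $|p|\le1$ and $|z^R-p(z)|\le2e^{-k^2/(2R)}$ on $[-1,1]$. It is obtained by truncating the identity $z^R=\E\,\mathsf T_{|W|}(z)$, where $W$ is a sum of $R$ independent fair signs \citep{newman1976}.

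\item[(F4)] Fix $\theta\in(0,1)$. The amplification polynomial $B_k(x)=\mathbb P(\mathrm{Bin}(\lceil2k/\theta\rceil,x)\ge k)$, of the kind used by \citet{buhrman2007}, satisfies $0\le B_k(x)\le\min\{1,(9x/\theta)^k\}$ on $[0,1]$, and $B_k(x)\ge1-e^{-k/4}$ on $[\theta,1]$. These are the union bound and Chernoff's bound.
\end{enumerate}

\noindent{\em Proof of Lemma \ref{monomial}}

We apply (F3) to a weighted geometric mean of the variables, and replace the result by a Taylor polynomial. Polynomial cut-offs then remove the region where the Taylor expansion fails. Inequalities are understood on $\mathcal Y$ unless stated otherwise.

Let $J_0$ be the number of indices with $m_a\ge\lambda$. If $J_0=0$, take $Q=y^m$. Otherwise put $\lambda_j=m_j$ for $j\le J_0$, and $\lambda_{J_0+1}=\lambda$. Thus $m_a\ge\lambda_j$ for $a<j$, and $m_a\le\lambda_j$ for $a\ge j$.

\medskip\noindent{\em Step 1: inequalities on $\mathcal Y$.}
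Define
\[
\phi(y)=\ell(y^{1/\ell}-1),\qquad \gamma(y)=\phi(y)-\log y,\qquad v(y)=(1-y)+\ell(1-y)^2 .
\]
The set $\mathcal Y$ is given by $\sum_a m_a\phi(y_a)\le0$. The function $\gamma$ is nonnegative, vanishes only at $1$, has $\gamma''(1)>0$, and tends to infinity at $0$ and at infinity. We obtain
\begin{equation}\label{basic}
U\ge\sum_a m_a\gamma(y_a),\qquad
\sum_{a<j}m_a\log y_a\le-\sum_{a\ge j}m_a\phi(y_a)\le J\ell\lambda_j .
\end{equation}
With $x=y^{1/\ell}$,
\[
y-1-\phi(y)=(x-1)^2\sum_{k=1}^{\ell-1}(1+\dots+x^{k-1})\le(\ell-1)(y-1)^2 ,
\]
so $v+\phi\ge(1-y)^2$. For $1\le j\le J_0+1$, introduce the quadratic polynomial
\[
V_j=1+J\ell+\lambda_j^{-1}\sum_{a<j}m_av(y_a).
\]
The last inequality and the definition of $\mathcal Y$ give
\begin{equation}\label{Vlower}
V_j\ge1+\lambda_j^{-1}\Big(\sum_{a<j}m_a(1-y_a)^2+\sum_{a\ge j}m_ay_a^{1/\ell}\Big).
\end{equation}
In particular, $y_j\le V_j^\ell$ for $j\le J_0$. We also claim that
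\begin{equation}\label{Vupper}
U\le\lambda_j\quad\Longrightarrow\quad V_j\le C .
\end{equation}
Indeed, for $a<j$ we then have $\gamma(y_a)\le1$. On the compact set $\{\gamma\le1\}$ we have $v+\log\le C\gamma$, because $v+\log$ vanishes to second order at $1$. Moreover, $\log\le C(1+\gamma)$ everywhere. By (\ref{basic}),
\[
\sum_{a<j}m_av(y_a)\le CU+U+\sum_{a\ge j}m_a\log y_a\le C\lambda_j .
\]

\medskip\noindent{\em Step 2: localising polynomials.}
For $1\le j\le J_0+1$ we construct a polynomial $W_j$ in $y_1,\dots,y_{j-1}$, of degree at most $C\sqrt{m_a/\lambda_j}$ in $y_a$, such that
\begin{equation}\label{needle}
0\le W_j\le1/V_j,\qquad W_j\ge c\ \text{ where }U\le\lambda_j .
\end{equation}
Take for $W_1$ the constant $1/V_1$. Given $W_j$ with $j\le J_0$, put $\omega_j=W_j^{2\ell}$ and $q=\lambda_j/\lambda_{j+1}\ge1$. We have
\[
V_{j+1}\le q\,(V_j+v(y_j))\le CqV_j^{2\ell},
\]
so $u=\omega_jV_{j+1}$ lies in $[0,Cq]$. Let $\Phi$ be given by (F2) for this interval, and set $W_{j+1}=\omega_j\Phi(u)$.

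Then $0\le W_{j+1}\le\omega_j/(1+u)\le1/V_{j+1}$. Where $U\le\lambda_{j+1}$, we have $\omega_j\ge c$, and $u\le C$ by (\ref{Vupper}). Hence $W_{j+1}\ge c$ there. For $a\le j$, the degree in $y_a$ is at most $C\sqrt q\sqrt{m_a/\lambda_j}$, as required. There are at most $J$ steps, so the constants remain admissible.

\medskip\noindent{\em Step 3: cut-offs.}
Choose a constant $\theta\in(0,1)$ such that $U\le\lambda$ implies $\omega_j\ge2\theta$ for all $j\le J_0$, and $W_{J_0+1}\ge\theta$. We use this $\theta$ in (F4). For an integer $b$ to be fixed, put
\[
Z_j=\omega_jy_j\big(1-\omega_j(1-y_j)^2\big)^b\quad(j\le J_0),\qquad Z_{J_0+1}=W_{J_0+1}.
\]
These polynomials take values in $[0,1]$, since $\max(1,y_j)\le V_j^\ell$.

Call an index $j\le J_0$ \emph{far} at the point $y$ if $|y_j-1|>1/8$. As $x(1-x)^b\le1/b$ on $[0,1]$, a far index satisfies
\[
Z_j\le\frac{y_j}{b(1-y_j)^2}\le\frac{81}{b}\min(y_j,1/y_j).
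\]
Fix the constant $b$ so large that
\begin{equation}\label{far}
9Z_j/\theta\le\tfrac14\min(y_j,1/y_j)\qquad\text{whenever $j$ is far}.
\end{equation}
Next, fix a constant $\varepsilon\in(0,1)$ so small that $U\le\varepsilon\lambda$ implies $Z_j\ge\theta$ for all $j$. This is possible because $U\le\varepsilon\lambda$ forces $\gamma(y_j)\le\varepsilon$ for $j\le J_0$.

Write $V=V_{J_0+1}$, and let $\chi_{J_0+1}=B_k(Z_{J_0+1})$ with $k=\lceil J\ell\lambda\rceil+\beta$. Then $\chi_{J_0+1}\le(9/(\theta V))^k$. For $a>J_0$, inequality (\ref{Vlower}) gives
\[
\max(1,y_a)^{m_a}\le(\lambda V/m_a)^{\ell m_a}\le(eV)^{\ell\lambda}.
\]
Hence there is a constant $A_1>0$ with
\begin{equation}\label{small}
e^{J\ell\lambda}\chi_{J_0+1}\prod_{a>J_0}y_a^{m_a}\le e^{A_1\lambda}V^{-\beta}\prod_{a>J_0}\min(1,y_a).
\end{equation}

\medskip\noindent{\em Step 4: Taylor expansion.}
Put
\[
z=e^{-J\ell\lambda/R}\prod_{a\le J_0}y_a^{m_a/R},\qquad\text{so that}\qquad
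y^m=e^{J\ell\lambda}z^R\prod_{a>J_0}y_a^{m_a}.
\]
By (\ref{basic}), $0\le z\le1$. Choose $p$ in (F3) of degree at most $C\sqrt{\lambda R}$ and with error at most $2e^{-(A_1+1)\lambda}$. The function $f=p(z)$ is holomorphic in $y_1,\dots,y_{J_0}$ on the polydisc $|y_a-1|<1$.

Let $j\le J_0$, and let $y\in\mathcal Y$ have no far index below $j$. Replace $y_j,\dots,y_{J_0}$ by any complex numbers within $1/2$ of $1$. By (\ref{basic}), the new value of $z$ has the form $z'e^w$, with $z'\in[0,1]$ and $|w|\le Cm_j/R$. It is therefore within $Cm_j/R$ of $[0,1]$. By (F1), at the new point
\begin{equation}\label{growth}
|f|\le e^{D_j},\qquad D_j=\big\lceil A_2\sqrt{\lambda m_j}\,\big\rceil,
\end{equation}
for a constant $A_2\ge A_1+1$. Note that $D_j\ge(A_1+1)\lambda$.

Let $\mathcal T_a$ keep the terms of degree below $2D_a$ in the Taylor series in $y_a$ at $1$. These operators commute. Define
\[
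f_j=\mathcal T_j\cdots\mathcal T_{J_0}f,\qquad f_{J_0+1}=f,\qquad
\Gamma_a=\sum_{0\le k<2D_a}(2|y_a-1|)^k,\qquad\Gamma=\prod_{a\le J_0}\Gamma_a .
\]
If a holomorphic function of $y_a$ is bounded by $A$ on $|y_a-1|\le1/2$, Cauchy's estimates bound its truncation at $y_a$ by $A\Gamma_a$. If $a$ is not far, they bound the remainder by $2A\cdot16^{-D_a}$.

Now fix $y\in\mathcal Y$. Let $j$ be its first far index, with $j=J_0+1$ if there is none. Since $f_a-f_{a+1}=\mathcal T_{a+1}\cdots\mathcal T_{J_0}(\mathcal T_a-\mathrm{Id})f$, estimate (\ref{growth}) gives
\begin{equation}\label{taylor}
|f_a-f_{a+1}|\le2e^{-D_a}\Gamma\quad(a<j),\qquad |f_j|\le e^{D_j}\Gamma\quad(\text{if }j\le J_0).
\end{equation}

Set $\chi_a=B_{4D_a}(Z_a)$ for $a\le J_0$. If $a$ is not far, then $\chi_a\Gamma_a\le2\le3\min(1,y_a)$. If $a$ is far, then (\ref{far}) and $\Gamma_a\le(3\max(1,y_a))^{2D_a}$ give $\chi_a\Gamma_a\le e^{-3D_a}\min(1,y_a)$.

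By (\ref{taylor}), $|f_1-z^R|$ is at most $Ce^{-(A_1+1)\lambda}\Gamma$ when no index is far, and at most $Ce^{D_j}\Gamma$ otherwise. In both cases,
\begin{equation}\label{large}
\chi_1\cdots\chi_{J_0}\,|f_1-z^R|\le Ce^{-(A_1+1)\lambda}\prod_{a\le J_0}\min(1,y_a).
\end{equation}

\medskip\noindent{\em Step 5: conclusion.}
Put $\chi=\chi_1\cdots\chi_{J_0+1}$ and
\[
Q=e^{J\ell\lambda}f_1\,\chi\prod_{a>J_0}y_a^{m_a}.
\]
The real polynomials $f_1$ and $\chi$ involve only $y_1,\dots,y_{J_0}$, which proves ii). Each $\chi_j$ has degree at most $C\sqrt{\lambda\lambda_j}$ in $Z_j$, and $Z_j$ has degree at most $C\sqrt{m_a/\lambda_j}$ in $y_a$. Also, $f_1$ has degree below $2D_a$ in $y_a$. This proves i).

By (\ref{small}) and (\ref{large}),
\[
|Q-\chi y^m|\le Ce^{-\lambda}V^{-\beta}\prod_a\min(1,y_a).
\]
We have $-\log y\le v(y)$ for $y\ge1/2$. If $a\le J_0$ and $y_a<1/2$, then $v(y_a)\ge0$, and $m_a\le4\lambda V$ by (\ref{Vlower}). For $a>J_0$ we have $m_a<\lambda$. Therefore
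\[
U\le4\lambda V\Big(1+\sum_a\log^+(1/y_a)\Big),
\]
and it follows that $|Q-\chi y^m|\le C\lambda^\beta e^{-\lambda}(1+U)^{-\beta}$.

It remains to bound $(1-\chi)y^m=(1-\chi)e^{-U}$. If $U\le\varepsilon\lambda$, then (F4) gives $1-\chi\le(J+1)e^{-\lambda/4}$. Otherwise $e^{-U}\le e^{-\varepsilon\lambda/2}e^{-U/2}$. This proves iii).

Finally, $[0,1]^J\subset\mathcal Y$, so $|Q|\le C$ on this cube. Applying (F1) in each variable bounds $Q$ by $\exp(C\sqrt{\lambda R})$ on the unit polydisc. Cauchy's estimates give the same bound for each coefficient. By i), there are at most $\exp(C\sqrt{\lambda R})$ coefficients, and iv) follows. \hfill$\Box$

\bigskip\noindent{\em Proof of Lemma \ref{flows}}

Let $P^\circ$ be the restriction of $P$ to the nonzero states. By the matrix-tree theorem \citep{chaiken1982}, the determinant and the cofactors of $\mathrm{Id}-P^\circ$ are polynomials with nonnegative coefficients, of degree at most $d$, in the entries $P_{kl}$ with $l\ne k$, including $l=0$.

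\medskip\noindent{\em i)} The formula of \citet{whittle1955} and Stirling's formula give
\[
\sharp(n)=\det(\mathrm{Id}-\hat P_n^\circ)\frac{\prod_kn_k!}{\prod_en_e!},\qquad
\mathcal M(n)\asymp\det(\mathrm{Id}-\hat P_n^\circ)\frac{\prod_k\sqrt{n_k}}{\prod_e\sqrt{n_e}} .
\]
The products run over positive counts, and the implied constants depend only on $d$. Replacing $n$ by $n'$ changes each factor of the last expression by at most a fixed power of $A$.

\medskip\noindent{\em ii)} On the support of $n$, write $\xi_e=P_e/\hat P_{n,e}$. The rows of $P$ sum to one, so
\begin{equation}\label{simplex}
\sum_en_e(\xi_e-1)\le0 .
\end{equation}
Fix $u\ge1$ and one of the finitely many supports. Consider the flows with that support and with $U_n(P)\le u$. Setting $x_e=\log\xi_e$, we get from (\ref{simplex})
\[
u\ge\sum_en_e(e^{x_e}-1-x_e)\ge c\sum_en_e\min(x_e^2,|x_e|).
\]
Hence $\sqrt{n_e}\,|x_e|\le Cu$.

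Group these flows according to the integers $\lfloor x_e\rfloor$. There are at most $(Cu)^{d(d+1)}$ groups. Within a group, the matrices $\hat P_n$ agree entrywise up to a constant factor. Conservation of flow shows that $(n_k)_k$ is row $i$ of $(\mathrm{Id}-\hat P_n^\circ)^{-1}$. By the matrix-tree theorem, the counts $n_k$, and hence the counts $n_e$, also agree within a group up to a constant factor.

Choose a representative $\bar n$ of each group, and divide the group into cells according to the integers $\lfloor\sqrt{\bar n_e}\,x_e\rfloor$. Each group has at most $(Cu)^{d(d+1)}$ cells.

Let $n,n'$ lie in one cell, and put $\xi'_e=\hat P_{n',e}/\hat P_{n,e}$. Then $|\log\xi'_e|\le\bar n_e^{-1/2}$. Since the supports coincide, $\sum_en_e(\xi'_e-1)=0$. Thus
\[
U_n(\hat P_{n'})=\sum_en_e(\xi'_e-1-\log\xi'_e)\le C .
\]
Keeping $n'$ fixed and summing over the cell, we find
\[
\sum_n\mathcal M(n)\le e^C\sum_n\sharp(n)\hat P_{n'}^{\,n}\le e^C,
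\]
because the last sum is a probability. Consequently, the sum of $\mathcal M(n)$ over $\{n:U_n(P)\le u\}$ is at most $Cu^{2d(d+1)}$. Summation over dyadic values of $u$ proves ii). \hfill$\Box$

\bigskip\noindent{\em Proof of Proposition \ref{main}}

Since $\psi$ may depend on $X(0)$, it is enough to treat a fixed initial state $i$. Set
\[
\lambda=c_0LT/t,\qquad R=\lceil Lt/T\rceil,\qquad D=\sqrt{\lambda R}.
\]
The constant $c_0\in(0,1)$ is chosen at the end, and the constants in Steps 1--4 do not depend on it. If $\lambda<2$, then $\psi=0$ satisfies (\ref{mainbound}) for a large enough final constant. Assume $\lambda\ge2$. Then $t\ge L\ge2$, $R\le t$ and $D\le\sqrt{2c_0}\,L$.

\medskip\noindent{\em Step 1: reduction to flows.}
Let $\zeta$ be independent of $X$, with $\mathbb P(\zeta=s)=t^{-1}(1-1/t)^s$ for $s\ge0$. The path $X(0),\dots,X(\zeta),0$ is a Markov chain absorbed at $0$. Let $P$ be its transition matrix. Its flow has length $\zeta+1$, and $\mathbb P(t\le\zeta<2t)\ge3/16$.

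Let $\tilde g(n)$ be the average of
\[
g(X(0),\dots,X(t))\,\frac{\mathbf 1_{\{t\le\zeta<2t\}}}{\mathbb P(t\le\zeta<2t)}
\]
over the paths with flow $n$. These paths are equally likely under every matrix. Hence
\begin{equation}\label{target}
\E g=\sum_{|n|\le2t}\tilde g(n)\,\mathcal M(n)\,e^{-U_n(P)},\qquad|\tilde g|\le6 .
\end{equation}

\medskip\noindent{\em Step 2: division of a flow into $R$ blocks.}
Fix a flow $n$ with $|n|\le2t$. By erasing loops, write it as a simple path from $i$ to $0$ plus $\sum_\sigma(\mu_\sigma+1)\sigma$. Here the $\sigma$ are distinct simple cycles, self-loops included, and the $\mu_\sigma$ are nonnegative integers.

Let $w$ be the simple path plus one copy of each $\sigma$. Then $w$ has the same support as $n$, and $|w|\le\ell$ for an integer $\ell$ depending only on $d$. By Euler's theorem on directed trails, adding any number of copies of these cycles to $w$ produces a flow, again with the same support.

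Write $\mu_\sigma=R\lfloor\mu_\sigma/R\rfloor+\rho_\sigma$, and define
\[
b=\sum_\sigma\lfloor\mu_\sigma/R\rfloor\sigma,\qquad
u^{(r)}=\sum_{\sigma:\,\rho_\sigma\ge r}\sigma\quad(1\le r<R),\qquad u^{(R)}=w .
\]
Then $n=\sum_{r=1}^R(b+u^{(r)})$ and $0\le u^{(r)}\le w$. Let $f_1,\dots,f_J$ be the distinct vectors among the blocks $b+u^{(r)}$, with multiplicities $m_1\ge\dots\ge m_J$. The number $J$ is bounded in terms of $d$. Only $b+w$ contains an edge into $0$, so we may take $f_J=b+w$ and $m_J=1$.

With $\xi_e=P_e/\hat P_{n,e}$, put $y_a=\xi^{f_a}$. Then $y^m=e^{-U_n(P)}$. We claim that $y\in\mathcal Y$ for every transition matrix $P$.

Let $x=(\xi^b)^{1/\ell}$. If $x=0$, then $y=0$ and the claim holds. Otherwise, the inequality of arithmetic and geometric means gives
\[
\sum_eb_e(\xi_e-1)\ge\ell\log x,\qquad
\sum_eu^{(r)}_e(\xi_e-1)\ge\ell\big((\xi^{u^{(r)}})^{1/\ell}-1\big).
\]
For the second inequality, the list of factors is completed with ones up to length $\ell$. Inserting these bounds into (\ref{simplex}), we obtain
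\[
\sum_am_ay_a^{1/\ell}=x\sum_{r=1}^R(\xi^{u^{(r)}})^{1/\ell}\le Rx(1-\log x)\le R ,
\]
which proves the claim.

\medskip\noindent{\em Step 3: approximation by short flows.}
Apply Lemma \ref{monomial}, with $\beta$ as in Lemma \ref{flows}, to get a polynomial $Q_n(y)=\sum_ka_{n,k}y^k$. Its coefficients do not depend on $P$. By (\ref{target}) and Lemma \ref{flows} ii),
\begin{equation}\label{bias}
\Big|\E g-\sum_{|n|\le2t}\tilde g(n)\mathcal M(n)Q_n(y)\Big|\le Ce^{-c\lambda}.
\end{equation}

Since $m_J=1<\lambda$, every exponent $k$ that occurs in $Q_n$ has $k_J=1$. Therefore $n'=n(k):=\sum_ak_af_a$ equals $w$ plus copies of the cycles $\sigma$. It is a flow with the same support as $n$. Moreover,
\begin{equation}\label{length}
|k|:=\sum_ak_a\le CD,\qquad|n'|\le|k|(2t/R+\ell)\le CDt/R .
\end{equation}

We have $y^k=P^{n'}/\hat P_n^{\,n'}$, and the probability of the flow $n'$ is $\sharp(n')P^{n'}$. Hence the sum in (\ref{bias}) is the expectation of the following function of the flow:
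\begin{equation}\label{psi}
\tilde\psi(n')=\sum_{(n,k):\,n(k)=n'}\tilde g(n)\,a_{n,k}\,
\frac{\mathcal M(n)}{\mathcal M(n')}\,\frac{\hat P_{n'}^{\,n'}}{\hat P_n^{\,n'}} .
\end{equation}

\medskip\noindent{\em Step 4: size of $\tilde\psi$.}
The last ratio in (\ref{psi}) is the value of $y^k$ at $P=\hat P_{n'}$. On $\mathcal Y$ we have $y_a\le(R/m_a)^\ell$. The ratio is therefore at most
\[
\exp\Big(C\sum_a\sqrt{\lambda m_a}\,\log(R/m_a)\Big)\le e^{CD}.
\]
Every block is at most $f_J$ in each coordinate, and both $n$ and $n'$ contain $f_J$. Thus $n\le Rn'$ and $n'\le|k|n$. Lemma \ref{flows} i) gives $\mathcal M(n)/\mathcal M(n')\le(CRD)^C$.

Both $n/R$ and $n'/|k|$ lie between $b$ and $b+w$. So, given $n'$ and $|k|$, there are at most $(2R\ell+1)^{d(d+1)}$ possible flows $n$. There are at most $CD$ values of $|k|$, and $\sum_k|a_{n,k}|\le e^{CD}$ for each $n$. Since $R\le D^2$, these bounds yield $|\tilde\psi|\le e^{CD}$.

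Now choose $c_0$ so small that $CD\le L$ for the constants in this bound and in (\ref{length}). Then $|\tilde\psi|\le e^L$, and $\tilde\psi$ vanishes on flows longer than $Lt/R\le T$. Define
\[
\psi(x_0,\dots,x_T)=\sum_{s=0}^{T-1}\mathbb P(\zeta=s)\,\tilde\psi\big(\text{flow of }x_0,\dots,x_s,0\big).
\]
Then $|\psi|\le e^L$ and $\E\psi=\E\tilde\psi$. Hence (\ref{bias}) gives (\ref{mainbound}). \hfill$\Box$

\bigskip\noindent{\em Proof of Proposition \ref{stability}}

\medskip\noindent{\em i)} Put $\delta=\max(\delta_T,e^{-T})$. We may assume $\delta<1$. Apply Proposition \ref{main} to the indicator of any event, with $L=\frac12\log(1/\delta)\le T$, and integrate over the two populations. This gives
\[
\delta_t\le2e^L\delta_T+2Ce^{-cLT/t}\le2\delta^{1/2}+2C\delta^{cT/(2t)},
\]
which proves i).

\medskip\noindent{\em ii)} We use the method of matching moments, as in \citet{cai2011}. Put $a=D/(12T)$ and $z_0=1-1/(2t)$. For $p\in[0,a]$, consider a household that starts with income $y_p$ and keeps its income at each wave with probability $z=z_0(1-p)$. Otherwise it draws uniformly from three incomes: $0$, $y_p$ and a fixed income in the third class.

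Let $\Pi$ be the $3\times3$ matrix with all entries $1/3$. On the three classes used, this household follows the ergodic continuous-time chain with generator $\log(1/z)(\Pi-\mathrm{Id})$. Its transition matrix is $P_0+pz_0(\Pi-\mathrm{Id})$, where $P_0$ is stochastic.

The law of its first $T$ transitions is thus a polynomial in $p$ of degree at most $T$. The coefficient of $p^k$ has $\ell^1$ norm at most $\binom Tk2^k$. If two distributions of $p$ share their first $D$ moments, then
\[
\delta_T\le\sum_{D<k\le T}\binom Tk(2a)^k\le\sum_{D<k\le T}2^{-k}.
\]
This is at most $2^{-D}$, and it is zero when $D=T$.

Let $q$ be the best uniform approximation of $(1-p)^t$ on $[0,a]$ by polynomials of degree at most $D$, and let $\epsilon\le1$ be its error. By Hahn--Banach duality, two probability distributions with the same first $D$ moments can be chosen so that their means of $(1-p)^t$ differ by $2\epsilon$. We show that
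\begin{equation}\label{bestapprox}
\epsilon\ge ce^{-CDT/t}.
\end{equation}

Put $A=1+DT/t$, $C_1=900$ and $\rho=C_1A/t$. Suppose first that $t\ge48C_1T$, which implies $2\rho\le a$. Since $|q|\le2$ on $[0,a]$, fact (F1) shows that, for complex $|p|\le2\rho$,
\[
|q(p)|\le2\exp\big(D\sqrt{8\rho/a}\big)\le2e^{300A}.
\]
Hence $\varphi(p)=(1-p)^t-q(p)$ is bounded by $e^{CA}$ on this disc, and by $\epsilon$ on the segment $[0,2\rho]$. Also $|\varphi(-\rho)|\ge e^{450A}-2e^{300A}\ge1$.

Apply the maximum principle to the subharmonic function $\log|\varphi|$ on the disc slit along that segment. It gives $1\le\epsilon^\omega e^{CA}$, where $\omega$ is the harmonic measure of the slit seen from $-\rho$. By scaling, $\omega$ is a positive absolute constant. This proves (\ref{bestapprox}) in the first case.

If $T<t<48C_1T$, take the finite difference of order $D+1$ with step $a/(D+1)$. It annihilates $q$. As $D+1\le t$, the mean value theorem for finite differences gives
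\[
2^{D+1}\epsilon\ge\Big(\frac a{D+1}\Big)^{D+1}\frac{t!}{(t-D-1)!}(1-a)^t
\ge\Big(\frac{at}{e(D+1)}\Big)^{D+1}e^{-2at}\ge e^{-CD}.
\]
This proves (\ref{bestapprox}) in the second case.

Since $z_0^t\ge1/2$, the values of $x=\E z^t$ in the two populations differ by at least $\epsilon$. From (\ref{indexes}),
\[
\mathbb H=\frac{2+x}3,\qquad\mathbb I=\mathbb G=\frac{1-x}{2+x},\qquad\mathbb S=\frac{1-x^2}{2+x},\qquad\mathbb H(1-\mathbb I)=\frac{1+2x}3 .
\]
On $[0,1]$, each of the four indexes has derivative at least $1/4$ in absolute value. The claim follows. \hfill$\Box$

\bigskip\noindent{\em Proof of Proposition \ref{confidence}}

\medskip\noindent{\em Upper bound.}
Take $L=\frac14\min(T,\log N)$ in Proposition \ref{main}. Let $\hat{\mathbb J}_g$ be the average of $\psi$ over the $N$ observed paths. Its bias is at most $Ce^{-c\kappa}$. Its standard deviation is at most $e^LN^{-1/2}\le N^{-1/4}\le e^{-\kappa/4}$. Thus
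\[
\E|\hat{\mathbb J}_g-\mathbb J_g|\le Ce^{-c\kappa}.
\]
By Markov's inequality, the interval $\hat{\mathbb J}_g\pm Ce^{-c\kappa}/\alpha$ is honest.

For each $y$, assumption $\mathbf{A1}$ makes $(X_h(s),\mathbf 1_{\{Y_h(s)\le y\}})$ a time-homogeneous Markov chain on $2d$ states, given the type. Apply the same construction to its second coordinate at wave $t$. One function $\psi$ serves for all $y$. We obtain a jointly measurable estimator with $\E|\hat F(y)-F(y)|\le Ce^{-c\kappa}$ for every $y$.

Project $\hat F(y_p)$ onto $[0,1]$ to get $\hat{\mathbb H}$, and then project each $\hat F(y)$, $y\le y_p$, onto $[0,\hat{\mathbb H}]$. The error
\[
\Delta=|\hat{\mathbb H}-\mathbb H|+\langle|\hat F-F|\rangle
\]
still has expectation at most $Ce^{-c\kappa}$. The map $(u,v)\mapsto u^2/v$ is Lipschitz on $\{0\le u\le v\}$. Substituting the estimators in (\ref{indexes}) therefore gives errors at most $C\Delta$ for $\mathbb H$, for $\mathbb S$, and for the numerators and denominators of $\mathbb I$ and $\mathbb G$.

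The estimated ratios lie in $[0,1]$, and the true denominators are at least $\mathbb H(1-\mathbb I)\ge h_0$. The errors in $\mathbb I$ and $\mathbb G$ are thus at most $C\Delta/h_0$. Markov's inequality again gives honest intervals of the stated length.

\medskip\noindent{\em Lower bound.}
Take $D=\min(T,\lceil\log_2(4N)\rceil)$ in Proposition \ref{stability} ii). The two laws of the whole panel are within total variation distance $N\delta_T\le1/4$. Under the first population, an honest interval therefore contains both values of the index with probability at least $1-2\alpha-1/4\ge1/4$. These values differ by at least $ce^{-CDT/t}$, and $DT/t\le C\kappa$. \hfill$\Box$

\bigskip\noindent{\em Proof of Proposition \ref{simultaneous}}

The summary takes at most $d(T+1)^{d^2}$ values. By the Cauchy--Schwarz inequality, the expected total variation distance between $\hat\pi$ and the true law is at most the first term of $r$. Changing one household changes this distance by at most $1/N$. By the bounded differences inequality, the true population belongs to $\mathcal A$ with probability at least $1-\alpha$. On that event all the intervals cover.

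Under every population, class paths with the same summary are equally likely. Hence $\delta_T$ equals the total variation distance between the laws of the summary. Any two members of $\mathcal A$ therefore have $\delta_T\le2r$. If $N\ge(T+1)^{2d^2}$, then $r\le CN^{-1/4}$, and Proposition \ref{stability} i) gives $\delta_t\le Ce^{-c\kappa}$ for every $t>T$. This bounds the difference between their values of any $\mathbb J_g$. \hfill$\Box$

\end{document}
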